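# Noise-contrastive estimation without compactness or uniform convergence: sharp conditions for consistency and efficiency

Claude

*Autonomous unpublished manuscript*

## Abstract

Noise-contrastive estimation fits an unnormalized model by classifying $T_d$ data points against $T_n$ noise points. Its general consistency theorems assume uniform convergence of the objective, or compactness and an integrable envelope, and they keep $T_n/T_d$ bounded. We assume instead that the model has finite pseudo-dimension $V$. This holds for any model given by a finite formula in elementary operations, even if its parameters and its likelihood are unbounded. We prove a finite-sample error bound of order $V\ln(e(T_d+T_n)/V)/T_d$ and a matching lower bound. The estimator is consistent in all such models if and only if $\ln(T_d+T_n)=o(\min(T_d,T_n))$. If $\ln T_n\sim\kappa T_d$, its worst-case limiting Kullback–Leibler error is exactly $V\kappa$. We further prove asymptotic normality without second derivatives, and Fisher efficiency when $T_n/T_d$ diverges together with $T_d$. As applications, we obtain exact limits on the noise sample size for efficient estimation in two models where maximum likelihood breaks down.

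**Keywords:** unnormalized models, noise-contrastive estimation, consistency, pseudo-dimension, Fisher efficiency

## 1. Introduction

We consider the following estimation problem. Independent observations $x_1,\dots,x_{T_d}$ have an unknown density $p$, which is modeled by a family $\mathcal F=\{f_\theta\}$ of nonnegative functions. The functions need not integrate to one. Noise-contrastive estimation (NCE), due to Gutmann and Hyvärinen (2012), draws $T_n=\nu T_d$ points from a known density $q$ and fits $f_\theta$ by logistic discrimination between the two samples.

The main theorem of Gutmann and Hyvärinen (their Theorem 2) states that NCE is consistent for fixed $\nu$, provided that the objective converges uniformly over the parameter space. They also derive the asymptotic covariance, and show that it approaches that of maximum likelihood estimation (MLE) if $\nu$ is afterwards sent to infinity. Uniform convergence is a strong requirement, and it fails in their own Gaussian example. Along $f(u)=\exp(-s|u|^2/2)$, $s\to\infty$, the difference between the sample objective and its expectation is asymptotic to $\frac s2(\mathrm E|x|^2-T_d^{-1}\sum_i|x_i|^2)$. Its absolute value is therefore almost surely unbounded.

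Several extensions have appeared since. The closest is by Riou-Durand and Chopin (2018), who allow Markov chain noise. For consistency they assume that the estimates stay in a compact set, that the model is continuous and satisfies Wald's integrability condition, and that $\nu$ has a finite positive limit. For normality they assume two continuous, dominated derivatives. Matsuda and Hyvärinen (2019) treat mixtures, again assuming uniform convergence. Ma and Collins (2018) treat conditional models, and Ryu et al. (2025) give finite-sample rates for exponential families with bounded statistics, parameters and density ratios. Diverging sample size ratios were studied for linear logistic regression by Wang (2020), and for an adversarial estimator by Kaji et al. (2023). These results do not cover general models with unbounded likelihood, and they do not say which pairs $(T_d,T_n)$ give consistency.

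We answer this question for all models of finite pseudo-dimension. We determine the worst-case error up to a universal constant, the necessary and sufficient condition on the sample sizes, and the exact worst-case error for exponentially large noise samples. We then prove normality and efficiency in the joint limit. It follows that NCE with a growing noise ratio can be efficient in models where MLE, its formal limit, fails.

The tools are classical. The upper bound uses the Hellinger affinity argument for likelihood estimators (Wong and Shen, 1995; van de Geer, 2000), which Bilodeau et al. (2023) and Yara and Terada (2024) have developed for conditional probabilities. The local analysis follows the empirical process approach of Kim and Pollard (1990). For normalized models, Baraud et al. (2017) obtained bounds under a pseudo-dimension assumption by replacing MLE with a different procedure, $\rho$-estimation. Our results concern the unmodified NCE objective.

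Section 2 states the general results. Section 3 applies them to three models, and Section 4 concludes. The proofs are in Appendix A.

## 2. Noise-contrastive estimation

Subsection 2.1 defines the estimator and the error measures. Subsection 2.2 treats consistency, and Subsection 2.3 the asymptotic distribution.

### 2.1 Definition of the estimator

As usual, we assume that $q>0$ wherever $p>0$, and we take $\{q>0\}$ as the sample space. The noise points $y_1,\dots,y_{T_n}$ are independent draws from $q$, independent of the data. Put $N=T_d+T_n$ and $\nu=T_n/T_d$.

A *model* is a set $\mathcal F$ of measurable functions with values in $[0,\infty]$. They need not be integrable, and any normalizing parameter is counted as part of the model. With $h_f=f/(f+\nu q)$, which equals one where $f=\infty$, the objective is

$$L(f)=\sum_{i=1}^{T_d}\ln h_f(x_i)+\sum_{j=1}^{T_n}\ln[1-h_f(y_j)].\tag{1}$$

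An *estimate* is any $\hat f=f_{\hat\theta}\in\mathcal F$ with $L(\hat f)\ge\sup_{\mathcal F}L-\eta$. Since $L\le0$, estimates exist for every $\eta>0$. In asymptotic statements, $\eta\to0$. We make the customary assumption that estimates and suprema over $\mathcal F$ are measurable.

The *pseudo-dimension* of $\mathcal F$ is the largest number of pairs $(u_i,s_i)$, $s_i\in\mathbb R$, on which the comparisons $f(u_i)>s_i$ realize all binary patterns as $f$ varies. Throughout, it is at most $V$, where $1\le V<\infty$.

The pseudo-dimension is finite whenever $f_\theta(u)$ is computed from $(\theta,u)$ by a fixed finite formula made of arithmetic operations, $\exp$, $\ln$ and comparisons. This follows from the o-minimality of the real exponential field (Wilkie, 1996) and the finite VC dimension of families definable in o-minimal structures (Laskowski, 1992). It covers Gaussian mixtures, neural networks with the usual activations, and all models fitted by Gutmann and Hyvärinen (2012), with no bounds on the parameters.

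We measure the error by

$$H_\nu^2(f)=\int\big(\sqrt f-\sqrt p\big)^2\,\frac{\nu q}{f+\nu q},\tag{2}$$

where the integrand is $\nu q$ if $f=\infty$. As $\nu\to\infty$, this increases to the squared Hellinger distance $\int(\sqrt f-\sqrt p)^2$. Comparing the weights gives

$$\min(T_d,T_n)\,H_1^2(f)\le T_d\,H_\nu^2(f).\tag{3}$$

We also use

$$d(f,f')=\int\Big|\frac f{f+q}-\frac{f'}{f'+q}\Big|\,q,\qquad \mathrm{KL}(p\|f)=\int\Big(p\ln\frac pf-p+f\Big).$$

The metric $d$ describes convergence in $q$-measure. The integrand of $H_1^2$ is at most $p+q$, so $H_1(f)\to0$ if and only if $d(f,p)\to0$.

### 2.2 Consistency

The first theorem holds for all sample sizes, and it does not require $p\in\mathcal F$.

**Theorem 1 (Finite-sample error)** *Let $N\ge V$ and $t>0$. With probability at least $1-e^{-t}$, all $f\in\mathcal F$ satisfy*

$$T_dH_\nu^2(f)\le4[L(p)-L(f)]+100\,V\ln\frac{eN}V+16t.\tag{4}$$

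*Consequently,*

$$\mathrm E\,H_\nu^2(\hat f)\le4\inf_{f\in\mathcal F}\mathrm{KL}(p\|f)+\frac{100\,V\ln(eN/V)+16+4\eta}{T_d}.\tag{5}$$

See Section A.2 for the proof. The bound increases with the number of noise points. The next theorem shows that this increase is a property of the estimator.

**Theorem 2 (Matching lower bound)** *There is a universal $c>0$ with the following property. Let $p=q$ be uniform on $[0,1]$, and let $V\le\min(T_d,T_n)$. There is a model containing $p$, of pseudo-dimension at most $V$, on which $L$ attains its maximum and, with probability at least $1/2$, every maximizer satisfies*

$$T_dH_\nu^2(\hat f)\ge c\,V\ln\frac{eN}V.$$

We can now state the main result. Call $\theta^\star$ *identified* if $f_{\theta^\star}=p$ and if $f_{\theta_j}\to p$ almost everywhere implies $\theta_j\to\theta^\star$. For models with finitely many symmetries, such as relabelings, convergence of parameters is understood up to these symmetries.

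**Theorem 3 (Consistency)** *For a sequence of sample sizes $(T_d,T_n)$, the following are equivalent.*

*(a) $\ln(T_d+T_n)=o(\min(T_d,T_n))$.*

*(b) For all $p$ and $q$ as above, and every model of finite pseudo-dimension that contains $p$, every estimate satisfies $d(\hat f,p)\to0$ in probability.*

*In that case $\hat\theta\to\theta^\star$ in probability whenever $\theta^\star$ is identified.*

Theorems 2 and 3 are proved in Section A.3. Condition (a) allows a fixed $\nu$, and it also allows $\nu\to0$ and $\nu\to\infty$. Statement (b) involves no continuity, compactness, envelope, rank condition or uniform convergence.

Condition (a) first fails for large noise samples when $\nu$ is exponential in $T_d$. We can determine the resulting error with its exact constant.

**Theorem 4 (Exponentially many noise points)** *Let $p\in\mathcal F$, $T_d\to\infty$ and $(\ln\nu)/T_d\to\kappa\in(0,\infty)$. Then the $d$-distance from $\hat f$ to the set*

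$$\{f:\mathrm{KL}(p\|f)\le V\kappa\}$$

*tends to zero in probability. For every $V$ and $\kappa$, the statement becomes false for some model if $V\kappa$ is replaced by a smaller number.*

The proof, in Section A.4, also explains the constant. A narrow peak placed on a data point raises $L$ by about $\ln\nu$, and the model can place such peaks on at most $V$ data points. This gain can pay for a misfit of $V(\ln\nu)/T_d$ on the remaining data.

### 2.3 Asymptotic distribution

Now let $\theta\in\Theta\subset\mathbb R^m$, let $\theta^\star$ be an interior point with $f_{\theta^\star}=p$, and write $\Delta=\theta-\theta^\star$.

**Theorem 5 (Asymptotic normality)** *Let $T_d\to\infty$ and $\nu\to\bar\nu\in(0,\infty]$. Assume the following.*

*(a) $\hat\theta\to\theta^\star$ in probability, for example by Theorem 3.*

*(b) $\int(\sqrt{f_\theta}-\sqrt p-\frac12\Delta^\top g\sqrt p)^2=o(|\Delta|^2)$ for some $g$ such that $\mathcal I=\int gg^\top p$ is finite and nonsingular.*

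*(c) There are functions $K$ and $\rho$, with $\int K^2p<\infty$, such that $|\ln f_\theta(u)-\ln p(u)|\le K(u)|\Delta|$ whenever $p(u)>0$ and $|\Delta|\le\rho(u)$.*

*(d) For some $\delta_0>0$ and every $A>0$, $\;T_d\Pr\big(\rho(x_1)<\min\{\delta_0,A\sqrt{(\ln N)/T_d}\}\big)\to0$.*

*Put $P=\bar\nu q/(p+\bar\nu q)$, with $P=1$ if $\bar\nu=\infty$. Let $\mathcal I_{\bar\nu}=\int gg^\top Pp$ and $\bar g=\int gPp$. Then $\sqrt{T_d}(\hat\theta-\theta^\star)$ converges in distribution to $\mathcal N(0,\Sigma)$, where*

$$\Sigma=\mathcal I_{\bar\nu}^{-1}-\Big(1+\frac1{\bar\nu}\Big)\mathcal I_{\bar\nu}^{-1}\bar g\,\bar g^\top\mathcal I_{\bar\nu}^{-1}.$$

See Section A.5 for the proof. For finite $\bar\nu$, the formula for $\Sigma$ is that of Gutmann and Hyvärinen. The classical Lipschitz assumption is the case of a constant $\rho>0$, and then (d) is automatic. Because $\rho$ may depend on $u$, the likelihood may have poles arbitrarily close to $\theta^\star$. Subsection 3.2 gives a model in which (d) is also necessary.

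**Corollary 6** *Let $f_\theta=e^cf^0_\alpha$ with $\theta=(\alpha,c)$. Under the assumptions of Theorem 5 with $\bar\nu=\infty$, the estimate $\hat\alpha$ is asymptotically Fisher-efficient.*

**Proof** Here $g=(g_\alpha,1)$. Hence $\bar g=\mathcal Ie_c$, where $e_c$ is the last coordinate vector, and $\Sigma=\mathcal I^{-1}-e_ce_c^\top$. By the Schur complement formula, the $\alpha$-block is $\mathrm{Cov}_p(g_\alpha)^{-1}$. This is the inverse Fisher information of the normalized model. ■

The ratio $\nu$ may diverge arbitrarily slowly here, and no moment condition on $p/q$ is needed.

## 3. Three models to illustrate the theory

The first model is not smooth. The other two have unbounded likelihood. All three have finite pseudo-dimension by the criterion in Subsection 2.1.

### 3.1 ICA model with Laplacian sources

Let $\ln f_\theta(u)=c-\sqrt2\sum_{i=1}^n|w_i^\top u|$ on $\mathbb R^n$, with unrestricted $c$ and $w_i$. Let $q>0$, and let the true $w_i$ be linearly independent. Gutmann and Hyvärinen test their covariance formula on this model, although it lacks the second derivatives used in their proof.

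The parameter is identified up to the order and signs of the $w_i$. Indeed, concave functions that converge almost everywhere to a finite continuous limit converge locally uniformly. This bounds the parameters, and the kinks of $\ln p$ determine their limit. Condition (c) holds with $\rho=\infty$ and $K(u)=C(1+|u|)$. Condition (b) follows by dominated convergence, since the functions $1$ and $\operatorname{sign}(w_i^\top u)u_j$ are linearly independent. The formula therefore holds whenever $\nu\to\bar\nu\in(0,\infty]$ and $\ln\nu=o(T_d)$.

### 3.2 Location model with a pole

Fix $2<\gamma<n$, let $q$ be positive and continuous on $\mathbb R^n$, and let

$$f_\theta(u)=e^c\,|u-\alpha|^{\gamma-n}e^{-|u-\alpha|^2},\qquad\theta=(\alpha,c)\in\mathbb R^{n+1}.$$

The Fisher information is finite. But the likelihood is infinite exactly when $\alpha$ is a data point, so it cannot tell central observations from outlying ones.

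**Theorem 7 (Location model)** *Let $p$ belong to this model, and let $T_d\to\infty$ and $\nu\to\infty$. If $\ln\nu=o(T_d^{1-2/\gamma})$, then $\hat\theta$ is asymptotically normal and $\hat\alpha$ is Fisher-efficient. Otherwise $\sqrt{T_d}(\hat\theta-\theta^\star)$ is not bounded in probability.*

### 3.3 Gaussian mixtures

Call $\exp(c+w^\top u-\frac12u^\top\Lambda u)$, with $\Lambda$ positive definite, a *Gaussian function* on $\mathbb R^n$. Let $\mathcal M_k$ be the set of sums of $k$ Gaussian functions, with all their coefficients as free parameters. For $k\ge2$, the likelihood of the normalized mixture is unbounded (Kiefer and Wolfowitz, 1956).

Let $k\ge2$ and $p\in\mathcal M_k\setminus\mathcal M_{k-1}$. Assume that $-\ln q(u)$ is bounded above by a polynomial in $|u|$, as it is for Gaussian noise. Define

$$D_r=\inf_{f\in\mathcal M_r}\mathrm{KL}(p\|f),\qquad\kappa^\star=\min_{1\le j<k}\frac{D_{k-j}}{nj}.$$

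**Theorem 8 (Gaussian mixtures)** *We have $0<\kappa^\star<\infty$. Let $\mathcal F=\mathcal M_k$, $T_d\to\infty$, $\nu\to\bar\nu\in(0,\infty]$ and $(\ln\nu)/T_d\to\kappa<\infty$.*

*(a) If $\kappa<\kappa^\star$, then $\hat\theta$ is consistent up to relabeling, and the conclusion of Theorem 5 holds. If $\bar\nu=\infty$, the normalized mixture is estimated efficiently.*

*(b) If $\kappa>\kappa^\star$, then $d(\hat f,\mathcal M_{k-1})\to0$ in probability, and $\hat f$ is inconsistent.*

Theorems 7 and 8 are proved in Sections A.6 and A.7. A related effect is known for constrained MLE, which is consistent if the scales are bounded below by $\exp(-T_d^a)$ with $0<a<1$ (Tanaka and Takemura, 2006). In Theorem 8 the parameters are unconstrained, and the finite noise sample alone prevents the collapse.

## 4. Conclusions

For models of finite pseudo-dimension, NCE needs neither compactness nor uniform convergence. Its worst-case squared error $H_\nu^2$ is of order $V\ln(eN/V)/T_d$, and it is consistent in all these models exactly when neither sample is exponentially larger than the other. Increasing $\nu$ gives efficiency, but the limit $\nu=\infty$ can destroy consistency.

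The results concern approximate global maximizers and independent noise from a fixed density. Finite pseudo-dimension is not implied by the assumptions of Riou-Durand and Chopin (2018), and we have not treated their Markov chain noise. The lower bounds concern NCE, not all estimators. The boundary case $\kappa=\kappa^\star$ of Theorem 8 remains open.

## Appendix A. Proofs of the theorems

We write $T=T_d$ and $h=h_p$. The letter $C$ denotes constants that do not depend on the sample sizes.

### A.1 Preliminaries

We use four standard facts.

**(F1)** On $s\ge V$ pairs $(u_i,s_i)$, a class of pseudo-dimension at most $V$ realizes at most $(es/V)^V$ patterns (Sauer's lemma). The same holds for non-strict comparisons. Applying a monotone map to the values $f(u)$, possibly a different map at each $u$, does not increase the pseudo-dimension.

**(F2)** Let a class of sets have at most $S$ traces on any $2s$ points, and let $z_1,\dots,z_s$ be independent with law $\mu$. With probability at least $1-e^{-t}$, every set $A$ in the class satisfies

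$$s\mu(A)\le2\,\#\{i:z_i\in A\}+4\ln(4S)+4t.$$

This follows from the Vapnik–Chervonenkis relative deviation inequality (Boucheron et al., 2005, Theorem 5.1).

**(F3)** A bounded class of finite pseudo-dimension is totally bounded in $L^2$ of any probability measure (van der Vaart and Wellner, 1996, Theorem 2.6.7). Applied to $f/(f+q)$, this shows that every sequence in $\mathcal F$ has a subsequence converging almost everywhere in $[0,\infty]$.

**(F4)** Let each member of a class $\mathcal R$ be a sum of two functions, taken from two classes of bounded pseudo-dimension with common envelope $F$. For independent, identically distributed $z_i$,

$$\mathrm E\sup_{r\in\mathcal R}\Big|\sum_{i=1}^s[r(z_i)-\mathrm Er]\Big|\le C\,(s\,\mathrm EF^2)^{1/2}.$$

Suppose in addition that $\mathcal R$ varies with $s\to\infty$ and is indexed by a fixed Euclidean ball. If $s\mathrm EF^2=O(1)$, $s\mathrm E[F^2;F>\epsilon]\to0$ for all $\epsilon>0$, and $\sup_rs\mathrm Er^2\to0$, then the supremum tends to zero in probability. See van der Vaart and Wellner (1996, Theorems 2.6.7, 2.14.1 and 2.11.22).

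Define

$$a_f=\ln\frac{h_f}h\ \text{ on }\{p>0\},\qquad b_f=\ln\frac{1-h_f}{1-h}=\ln\Big(1+\frac p{\nu q}\Big)-\ln\Big(1+\frac f{\nu q}\Big).$$

Then $L(f)-L(p)=\sum_ia_f(x_i)+\sum_jb_f(y_j)$.

**Lemma 9** *The value $a_f$ lies between $0$ and $\ln(f/p)$. Moreover, $\nu q|b_f|\le|f-p|$ and $\nu q\,b_f^2\le(\sqrt f-\sqrt p)^2$. Whenever the right-hand sides are finite,*

$$\mathrm E[L(p)-L(f)]\le T\,\mathrm{KL}(p\|f),\qquad\mathrm{Var}[L(p)-L(f)]\le T\!\int p\ln^2\frac fp+T\!\int(\sqrt f-\sqrt p)^2.$$

**Proof** The derivative of $\ln h_f$ with respect to $\ln f$ lies in $[0,1]$. The maps $z\mapsto\ln(1+z)$ and $z\mapsto\ln(1+z^2)$ are 1-Lipschitz on $[0,\infty)$. This gives the pointwise bounds, and hence the variance bound. The mean equals

$$T\int\Big[p\ln\frac pf+(p+\nu q)\ln\frac{f+\nu q}{p+\nu q}\Big],$$

and the second term in the bracket is at most $f-p$. ■

### A.2 Proof of Theorem 1 (finite-sample error)

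#### A.2.1 Lemma

Put $\Gamma=V\ln(eN/V)$, so that $\Gamma\ge V$ and $\Gamma\ge\ln(eN)$. For $z,z'\in[0,1]$, let

$$\beta(z,z')=1-\sqrt{zz'}-\sqrt{(1-z)(1-z')}\in[0,1].$$

Then $\sqrt\beta$ is a metric, and $\beta$ is convex in $z$.

We first consider random labels. Let $(u_i,C_i)$, $i\le N$, be independent. Here $u_i$ has density $\mu=(p+\nu q)/(1+\nu)$, and $C_i$ given $u_i$ is Bernoulli with mean $h(u_i)$. Define $L$ by Eq. (1), with the points labeled one as the data.

**Lemma 10** *For random labels and any $s>0$, with probability at least $1-2e^{-s}$ all $f\in\mathcal F$ satisfy*

$$N\int\beta(h_f,h)\,\mu\le2[L(p)-L(f)]+37\Gamma+8s.$$

**Proof** Let $r=\lceil N/V\rceil\le2N/V$, and condition on the $u_i$. For each $f$, put

$$z_i=\frac{\max\{1,\lceil rh_f(u_i)\rceil\}}{r+1}.$$

The vector $z$ is determined by at most $Nr$ comparisons. By (F1), it takes at most $(eNr/V)^V\le e^{2\Gamma}$ values. Also,

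$$h_f(u_i)\le(1+1/r)z_i,\qquad1-h_f(u_i)\le(1+1/r)(1-z_i).$$

Write $L[z]$ for the Bernoulli log-likelihood of $z$. The last inequalities give

$$L(f)\le L[z]+V,\qquad\beta(h_f(u_i),z_i)\le1-(1+1/r)^{-1/2}\le\frac1{2r}.$$

For a fixed $z$, the conditional mean of $\exp\frac12(L[z]-L(p))$ is $\prod_i[1-\beta(z_i,h(u_i))]$. By Markov's inequality and a union bound, with probability at least $1-e^{-s}$ all the vectors $z$ satisfy

$$\sum_i\beta(z_i,h(u_i))\le\tfrac12(L(p)-L[z])+2\Gamma+s.$$

The triangle inequality gives $\beta(h_f,h)(u_i)\le2\beta(z_i,h(u_i))+1/r$. Therefore

$$\sum_i\beta(h_f,h)(u_i)\le L(p)-L(f)+6\Gamma+2s.\tag{6}$$

To pass from the sum to the integral, consider the sets $A_{f,j}=\{\beta(h_f,h)>j/r\}$ for $1\le j\le r$. By convexity, membership of $u$ is decided by comparing $f(u)$ with two thresholds that depend only on $u$ and $j$. These sets thus have $S\le r(2eN/V)^{2V}$ traces on $2N$ points, and $\ln(4S)\le6\Gamma$.

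The average of their indicators over $j$ lies between $\beta(h_f,h)-1/r$ and $\beta(h_f,h)$. Averaging (F2) over $j$ gives, with probability at least $1-e^{-s}$,

$$N\int\beta(h_f,h)\,\mu\le V+2\sum_i\beta(h_f,h)(u_i)+24\Gamma+4s.$$

Inserting Eq. (6) proves the lemma. ■

#### A.2.2 Proof of the theorem

A direct computation shows that

$$(p+\nu q)\big[1-(1-\beta(h_f,h))^2\big]=\frac{\nu q(\sqrt f-\sqrt p)^2}{f+\nu q}.$$

Since $N\mu=T(p+\nu q)$, it follows that $TH_\nu^2(f)\le2N\int\beta(h_f,h)\mu$.

Conditionally on $\sum_iC_i=T$, the labeled sample is a random permutation of the data and noise samples. This event has probability at least $1/(N+1)$, because $T$ is a mode of the binomial distribution with parameters $N$ and $T/N$. Hence, for the actual samples, the inequality of Lemma 10 fails with probability at most $2(N+1)e^{-s}$. Taking $s=t+\ln(2N+2)\le t+1.4\Gamma$ gives Eq. (4).

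For any fixed $f\in\mathcal F$, we have $L(p)-L(\hat f)\le L(p)-L(f)+\eta$. Integrating the tail bound and applying Lemma 9 gives Eq. (5). ■

### A.3 Proofs of Theorems 2 and 3 (lower bound and consistency)

#### A.3.1 Lemma

For the lower bounds, let $p=q=1$ on $[0,1]$. Exchanging the two samples and replacing $f$ by $1/f$ preserves $L$, $T_dH_\nu^2$, $H_1$ and the pseudo-dimension. We may therefore assume $\nu\ge1$.

For $a>1$, let the model $\mathcal F_a$ consist of the constant $1$ and the functions $f_S$, where $S\subset[0,1]$ has at most $V$ points. The function $f_S$ equals $\infty$ on $S$ and $a$ elsewhere.

**Lemma 11** *The model $\mathcal F_a$ has pseudo-dimension at most $V$. If $T\ge V$, then almost surely*

$$\max_{\mathcal F_a}L-L(1)\ge V\ln(1+\nu/a)-T(a-1-\ln a).\tag{7}$$

**Proof** In a shattered set of pairs, all thresholds are at least one. If some threshold is below $a$, only the constant $1$ fails that comparison, so the set has just one element. Otherwise the points are distinct, and passing all comparisons requires them all to lie in $S$.

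Next, $L(a)-L(1)=T\ln a-N\ln\frac{a+\nu}{1+\nu}\ge-T(a-1-\ln a)$. Choosing $S$ to consist of $V$ data points adds $V\ln(1+\nu/a)$ to $L(a)$. The maximum exists because $L$ takes finitely many values on $\mathcal F_a$. ■

#### A.3.2 Proof of Theorem 2

Put $z=T/V$, so that $\ln(eN/V)=\ln(1+\nu)+\ln(ez)$. We give one model for each term.

*First model.* Let $y=(1+\nu)^{1/4}$, and define $a>1$ by $2T(\sqrt a-1)^2=V\ln y$. Since $V\le T$, we have $a\le2+\ln y\le1+y$. Thus $\nu/a\ge(y^4-1)/(1+y)>y-1$. Also $a-1-\ln a\le2(\sqrt a-1)^2$ for $a\ge1$.

The right-hand side of Eq. (7) is therefore positive, and every maximizer is some $f_S$. As $a\le3\nu$,

$$TH_\nu^2(\hat f)=T(\sqrt a-1)^2\frac\nu{a+\nu}\ge\frac V{32}\ln(1+\nu).$$

*Second model.* Suppose that $z$ exceeds a large universal constant. Divide $[0,1]$ into $r=1+\lceil2T/\ln z\rceil$ equal cells, so that $V\le r\le4T/\ln z$. The model consists of $1$ and the functions that vanish on exactly $V$ cells and equal one elsewhere. Its pseudo-dimension is at most $V$.

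The number of cells without data has mean

$$r(1-1/r)^T\ge rz^{-1/2}\ge2V\sqrt z/\ln z\ge16V.$$

Its variance is at most its mean, since the indicators are negatively correlated. By Chebyshev's inequality, at least $V$ such cells exist with probability at least $3/4$.

Given the data, the first $V$ of these cells contain a noise point with probability at least $1-e^{-T/r}\ge1-z^{-1/4}\ge3/4$. In that case the function vanishing on them has a strictly larger objective than $1$. So with probability at least $9/16$, every maximizer satisfies $TH_\nu^2(\hat f)=TV/r\ge\frac14V\ln z$.

For bounded $z$, the first model suffices because $\nu\ge1$. For large $z$, take the model with the larger bound. ■

#### A.3.3 Proof of Theorem 3

Assume (a). Eqs. (3) and (5) give $\mathrm EH_1^2(\hat f)\to0$, which implies (b). If $\theta^\star$ is identified, passing to almost everywhere convergent subsequences shows that $\inf_{|\theta-\theta^\star|>\epsilon}d(f_\theta,p)>0$ for every $\epsilon>0$. Hence $\hat\theta$ is consistent.

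Suppose that (a) fails. Along a subsequence, $\ln N\ge c\min(T_d,T_n)$ for some $c>0$. By the symmetry above, we may assume $\nu\ge1$ along it. Then

$$\ln(1+\nu)\ge\max\{\ln2,\;cT-\ln T\}\ge c'T$$

for some $c'>0$. Take $V=1$, and fix $a>1$ with $a(a-1-\ln a)<c'$. By concavity, $\ln(1+\nu/a)\ge a^{-1}\ln(1+\nu)$, so the right-hand side of Eq. (7) is positive. Every maximizer over $\mathcal F_a$ then equals $a$ almost everywhere, and (b) fails. ■

### A.4 Proof of Theorem 4 (exponentially many noise points)

#### A.4.1 Lemma

Let $\tau=T^{1/4}$, and define

$$\mathcal F_T=\Big\{f\in\mathcal F:\int\nu q\,h_f\le B\Big\},\qquad s(f)=\#\{i:a_f(x_i)>\tau\}.$$

We realize all samples on one probability space.

**Lemma 12** *Under the assumptions of Theorem 4, there is a constant $B$ for which the following statements hold.*

*(i) With probability tending to one, $\hat f\in\mathcal F_T$ and $s(f)\le V$ for all $f\in\mathcal F_T$.*

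*(ii) Every subsequence has a further subsequence with the following almost sure property. Suppose that, along an infinite and possibly random set of its indices, $f_T\in\mathcal F_T$, $s(f_T)\le s$ and $f_T\to f$ almost everywhere. Then, along this set,*

$$\limsup\frac{L(f_T)-L(p)}T\le\kappa s-\mathrm{KL}(p\|f).\tag{8}$$

*(iii) Every almost everywhere limit $f$ of functions $f_T\in\mathcal F_T$ satisfies $\int f\le B$.*

**Proof** (i) Eq. (4) with $t=T$ bounds $H_\nu^2(\hat f)$ by a constant, with probability tending to one. From $f\le2(\sqrt f-\sqrt p)^2+2p$ we get $\int\nu qh_f\le2H_\nu^2(f)+2$. This determines $B$.

On $\{p>0\}$ we have $pe^{a_f}=(p+\nu q)h_f$. Hence

$$\int pe^{a_f}\le1+B\qquad(f\in\mathcal F_T).\tag{9}$$

The sets $A_f=\{a_f>\tau\}$, $f\in\mathcal F_T$, thus have $p$-probability at most $\epsilon=(1+B)e^{-\tau}$. They form a class of VC dimension at most $V$.

Draw $T'=\lfloor1/(2\epsilon)\rfloor$ further points from $p$. If some $A_f$ contains more than $V$ data points, then with conditional probability at least $1/2$ it contains none of the new points. Now permute all $T+T'$ points at random. A given trace with more than $V$ points falls within the first $T$ positions with probability at most $(T/(T+T'))^{V+1}$. By (F1),

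$$\Pr\Big(\sup_{\mathcal F_T}s(f)>V\Big)\le2\Big(\frac{e(T+T')}V\Big)^V\Big(\frac T{T+T'}\Big)^{V+1}\le CT^{V+1}e^{-\tau}\to0.$$

(iii) Since $\nu\to\infty$, we have $\nu qh_{f_T}\to f$ almost everywhere. Apply Fatou's lemma.

(ii) By Markov's inequality, $\max_iq(x_i)/p(x_i)\le T^2$ with probability tending to one. On this event, for every $f$ and $i$,

$$a_f(x_i)\le-\ln h(x_i)\le\ln(1+\nu T^2)=(\kappa+o(1))T.$$

Fix an integer $M\ge1$. Clip $a_f$ to $[-M,\tau]$, and use the last bound for the $s(f)$ terms that exceed $\tau$. Bound $b_f$ above by $b_{f^M}$, where $f^M=\min\{f,M(p+q)\}$. Lemma 9 gives $\nu q\,b_{f^M}^2\le M(p+q)$.

By (F1) and (F4), the two truncated sums deviate from their means by $O_P(T^{3/4})$ and $O_P(T^{1/2})$, uniformly in $f$. Thus, uniformly on $\mathcal F_T$,

$$\frac{L(f)-L(p)}T\le\int p\max(a_f,-M)+\int\nu q\,b_{f^M}+(\kappa+o(1))s(f)+o_P(1).$$

Choose the further subsequence so that, almost surely, the event above holds eventually and the remainders tend to zero for every $M$.

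Let $f_T\to f$ as in the statement. Then $a_{f_T}\to\ln(f/p)$ almost everywhere on $\{p>0\}$, and Eq. (9) gives uniform integrability of $\max(a_{f_T},-M)$. Also $\nu q\,b_{f_T^M}\to p-f^M$, with dominating function $M(p+q)$ by Lemma 9. The sum of the two integrals therefore converges to

$$\int p\max\Big(\ln\frac fp,-M\Big)+\int(p-f^M).$$

As $M\to\infty$, this decreases to $-\mathrm{KL}(p\|f)$. ■

#### A.4.2 Proof of the theorem

From any subsequence, extract one for which Lemma 12(ii) holds and the event in (i) occurs eventually, almost surely. Fix such an outcome. By (F3), every infinite set of indices has an infinite subset along which $\hat f$ converges almost everywhere to some $f$. Since $L(\hat f)\ge L(p)-\eta$, Eq. (8) gives $\mathrm{KL}(p\|f)\le V\kappa$. The distance in the theorem therefore tends to zero almost surely along the extracted subsequence. This proves convergence in probability.

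For sharpness, take $\mathcal F_a$ with $a-1-\ln a<V\kappa$. The right-hand side of Eq. (7) tends to infinity, so eventually $\hat f=a$ almost everywhere. Here $\mathrm{KL}(1\|a)=a-1-\ln a$ can be arbitrarily close to $V\kappa$. Kullback–Leibler balls are $d$-closed by Fatou's lemma, so the constant $a$ has positive distance from every ball of smaller radius. ■

### A.5 Proof of Theorem 5 (asymptotic normality)

#### A.5.1 Lemma

Set $g=0$ on $\{p=0\}$, and define

$$Z_T=\frac1{\sqrt T}\Big[\sum_i((1-h)g)(x_i)-\sum_j(hg)(y_j)\Big],\qquad Q_T(v)=v^\top Z_T-\tfrac12v^\top\mathcal I_{\bar\nu}v.$$

We have

$$\nu qh=(1-h)p,\qquad\nu qh^2\le p.\tag{10}$$

The first relation shows that $Z_T$ has mean zero and that its covariance converges to $\mathcal I_{\bar\nu}-(1+1/\bar\nu)\bar g\bar g^\top$. The second bounds the Lindeberg terms of the noise sum by $\int|g|^2\mathbf 1\{|g|>\epsilon\sqrt T\}p$, and the same bound holds for the data sum. Hence $Z_T$ is asymptotically normal with this covariance.

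Let $\delta_T\to0$ satisfy $\sqrt T\delta_T\to\infty$ and $T\Pr(\rho(x_1)<\delta_T)\to0$. Put $G=\{p>0,\ \rho\ge\delta_T\}$. For $|\Delta|\le\delta_T$ and $f=f_{\theta^\star+\Delta}$, define

$$W(\Delta)=\sum_{x_i\in G}a_f(x_i)+\sum_{y_j\in G}b_{\min(f,ep)}(y_j).$$

**Lemma 13** *Under conditions (b) and (c), the following statements hold.*

*(i) $L(f)-L(p)\le W(\Delta)+o_P(1)$, uniformly in $|\Delta|\le\delta_T$.*

*(ii) For $\Delta=v/\sqrt T$ with $v$ fixed, $L(f)-L(p)=W(\Delta)+o_P(1)$.*

*(iii) For every $R$, $\sup_{|v|\le R}|W(v/\sqrt T)-Q_T(v)|\to0$ in probability.*

*(iv) $\lim_{R\to\infty}\limsup_T\Pr\big(\sup_{R/\sqrt T\le|\Delta|\le\delta_T}W(\Delta)\ge-1\big)=0$.*

**Proof** (i) With probability tending to one, all data points lie in $G$. The noise points outside $G$ contribute at most $\sum_{y_j\notin G}p(y_j)/(\nu q(y_j))$, which has mean $T\int_{G^c}p\to0$. Inside $G$, replacing $f$ by $\min(f,ep)$ can only increase $b_f$.

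(ii) Let $E=G^c\cup\{f>ep\}$. If all data points lie in $G$, then

$$W(\Delta)-[L(f)-L(p)]\le\sum_{y_j\in E}\frac{f(y_j)}{\nu q(y_j)},$$

and the right-hand side has mean $T\int_Ef$. On $G$, the inequality $f>ep$ implies $K|v|>\sqrt T$. Since $\int K^2p<\infty$, we get $T\int_Ep\to0$. By (b),

$$T\int_Ef\le2T\int_Ep+|v|^2\int_E|g|^2p+o(1)\to0.$$

*Expansion of the mean.* On $G$, let $\ell=\ln(f/p)$ and $\lambda(\ell)=\ln(1-h+he^\ell)$. The summands of $W$ are $a=\ell-\lambda(\ell)$ and $b=-\lambda(\min(\ell,1))$.

We have $\lambda(0)=0$, $\lambda'(0)=h$, $\lambda''(0)=h(1-h)$ and $|\lambda'''|\le\lambda''\le\lambda'\le1$. For $\ell\le1$, also $\lambda'(\ell)\le eh$. Thus $|a|\le|\ell|$ and $|b|\le eh|\ell|$. Use these bounds for $|\ell|>1$ and Taylor's formula for $|\ell|\le1$. With $\omega=\min(1,|\ell|)$ and a universal $C$, this gives

$$|a-(1-h)\ell|\le C|\ell|\omega,\qquad|b+h\ell|\le Ch|\ell|\omega,\qquad\Big|a+\frac{1-h}hb+\frac{1-h}2\ell^2\Big|\le C\ell^2\omega.\tag{11}$$

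By (b), $(\ell-\Delta^\top g)/|\Delta|\to0$ in $p$-probability as $\Delta\to0$. On $G$, this ratio is bounded by $K+|g|$. Dominated convergence along arbitrary sequences gives, uniformly in $|\Delta|\le\delta_T$,

$$\int_G(\ell-\Delta^\top g)^2p+\int_G\ell^2\omega\,p+\int_{G^c}(\Delta^\top g)^2p=o(|\Delta|^2).\tag{12}$$

Since $1-h\to P$ pointwise, Eqs. (10) to (12) yield

$$\mathrm EW(\Delta)=-\tfrac T2\Delta^\top\mathcal I_{\bar\nu}\Delta+o(T|\Delta|^2).\tag{13}$$

(iii) Let $\Delta=v/\sqrt T$. The difference $W(\Delta)-v^\top Z_T$ is the sum of $\mathbf 1_Ga-(1-h)\Delta^\top g$ over the data and of $\mathbf 1_Gb+h\Delta^\top g$ over the noise. Each of these functions is a pointwise monotone transform of $f$ plus a member of a linear space of dimension at most $m$.

For $|v|\le R$, the envelopes are $F=CR(K+|g|)/\sqrt T$ for the data and $hF$ for the noise. Eqs. (10) to (12) verify the conditions in the second part of (F4). The centered sums therefore tend to zero uniformly in $v$, and Eq. (13) supplies the mean.

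(iv) By (F4) and Eq. (10), $\mathrm E\sup_{|\Delta|\le\delta}|W-\mathrm EW|\le C\sqrt T\delta$ for $\delta\le\delta_T$. Since $P>0$, the matrix $\mathcal I_{\bar\nu}$ is positive definite. So Eq. (13) gives $\mathrm EW(\Delta)\le-cT|\Delta|^2$ for some $c>0$ and all large $T$.

For large $j$, the probability that $W$ reaches $-1$ on the shell $2^j\le\sqrt T|\Delta|<2^{j+1}$ is thus at most $C2^{j+1}/(c4^j-1)$. These bounds are summable in $j$. ■

#### A.5.2 Proof of the theorem

Along any sequence $\Delta\to0$ with $\Delta/|\Delta|\to v$, condition (b) and Fatou's lemma give

$$\liminf\frac{H_1^2(f_\theta)}{|\Delta|^2}\ge\frac14\int(v^\top g)^2\frac{pq}{p+q}>0.$$

Hence $H_1^2(f_\theta)\ge c|\Delta|^2$ near $\theta^\star$. Combine this with (a), Eq. (3), and Eq. (4) for $t=\ln N$. For some $A$, we obtain $|\hat\theta-\theta^\star|\le A\sqrt{(\ln N)/T}$ with probability tending to one.

By (a), there is also a sequence $\delta_T'\to0$ with $\delta_T'\ge T^{-1/4}$ and $\Pr(|\hat\theta-\theta^\star|\le\delta_T')\to1$. Let $\delta_T$ be the smaller of the two radii. By (d), Lemma 13 applies.

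Put $\hat v=\sqrt T(\hat\theta-\theta^\star)$. Parts (i) and (iv) show that $\hat v=O_P(1)$. Parts (i) to (iii) then give, for every fixed $v$,

$$Q_T(\hat v)\ge L(\hat f)-L(p)-o_P(1)\ge Q_T(v)-o_P(1).$$

This holds simultaneously on any finite grid. Since $Z_T=O_P(1)$, taking large and fine grids shows that $Q_T(\hat v)\ge\max Q_T-o_P(1)$. Therefore $\hat v=\mathcal I_{\bar\nu}^{-1}Z_T+o_P(1)$, which proves the theorem. ■

### A.6 Proof of Theorem 7 (location model)

We may take $\alpha^\star=0$. If $|\alpha_j|\to\infty$ with limiting direction $v$, then $\ln f_{\theta_j}(u)-\ln f_{\theta_j}(u')$ diverges whenever $v^\top(u-u')\ne0$. Thus $f_{\theta_j}\to p$ forces $\alpha_j$, and then $c_j$, to be bounded. The position of the pole determines the limit, so $\theta^\star$ is identified.

Since $\gamma>2$, the function $\sqrt p$ has a square-integrable weak gradient. Its translates are therefore differentiable in $L^2$. This gives (b) of Theorem 5, with

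$$g(u)=\big([2+(n-\gamma)|u|^{-2}]\,u,\ 1\big).$$

Condition (c) holds with $\rho(u)=\min(1,|u|/2)$ and $K(u)=C(1+|u|+|u|^{-1})$. For small $\delta$, the probability $\Pr(\rho(x_1)<\delta)$ is of order $\delta^\gamma$. Put $w=T^{1-2/\gamma}$. If $\ln\nu=o(w)$, then (d) holds, and Theorems 3 and 5 and Corollary 6 prove the first statement.

Otherwise, $\ln\nu\ge\kappa w$ along a subsequence, for some $\kappa>0$. For $f=f_{(\alpha,c^\star)}$ with small $\alpha$, and $\ell=\ln(f/p)$, we have

$$\int(\sqrt f-\sqrt p)^2+\int p\,\ell^2+\mathrm{KL}(p\|f)\le C|\alpha|^2.\tag{14}$$

The first term is bounded by (b). For the second, use (c) on $|u|\ge2|\alpha|$. The remaining ball contributes $O(|\alpha|^\gamma)$ by scaling. For the third, use $e^\ell-1-\ell\le C[(e^{\ell/2}-1)^2+\ell^2]$.

Let $r=\epsilon T^{-1/\gamma}$, and let $L_{-i}$ be the objective without the term for $x_i$. By Lemma 9, Eq. (14) and Chebyshev's inequality,

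$$L_{-i}(p)-L_{-i}(f_{(\alpha,c^\star)})\le C'\epsilon^2w\tag{15}$$

for each $|\alpha|\le r$, with a probability that tends to one uniformly in $\alpha$. The constant $C'$ does not depend on $\epsilon$.

Let $E_i$ be the event that $x_i$ is the only data point with $r/2\le|x_i|\le r$, and that Eq. (15) holds at $\alpha=x_i$. These events are disjoint, and $x_i$ is independent of $L_{-i}$. The expected number $\pi$ of data points in the annulus is of order $\epsilon^\gamma$. So $\Pr(\bigcup_iE_i)\ge\pi(1-\pi-o(1))$, which is bounded away from zero for a small fixed $\epsilon$.

On $E_i$, placing the pole at $x_i$ shows that

$$L(\hat f)-L(p)\ge\ln\frac{\nu q(x_i)}{p(x_i)}-C'\epsilon^2w-\eta\ge(\kappa-C'\epsilon^2)w-O(\ln T).$$

This tends to infinity if $\epsilon$ is small. On the other hand, Lemma 13(i) and (iii), with $\delta_T=\sqrt{(\ln T)/T}$, show that the supremum of $L(f_\theta)-L(p)$ over $|\Delta|\le R/\sqrt T$ is $O_P(1)$ for every $R$. Hence $\limsup\Pr(\sqrt T|\hat\theta-\theta^\star|>R)$ is bounded below by a positive constant that does not depend on $R$. ■

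### A.7 Proof of Theorem 8 (Gaussian mixtures)

#### A.7.1 Lemma

**Lemma 14** *(i) Pairwise non-proportional Gaussian functions are linearly independent over the polynomials.*

*(ii) Suppose that members of $\mathcal M_k$ converge almost everywhere to an integrable function. Along a subsequence, each component either tends to zero almost everywhere, or has coefficients that converge to those of a Gaussian function.*

**Proof** (i) Restrict a linear relation to a generic line. The nonzero polynomial coefficients remain nonzero, and the differences of the exponents remain nonconstant. One term then dominates at infinity, which is a contradiction.

(ii) If the coefficients of a component are bounded, pass to a convergent subsequence. The limit is the exponential of a quadratic and is integrable, so it is a Gaussian function.

Otherwise, pass to a subsequence along which the norm of the coefficients diverges and the exponent, divided by this norm, converges to a nonzero polynomial $\pi$. The component tends to infinity on the open set $\{\pi>0\}$, which must therefore be empty. It tends to zero on $\{\pi<0\}$, whose complement is then a null set. ■

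#### A.7.2 Proof of the theorem

*Regularity.* By Lemma 14, $\theta^\star$ is identified up to relabeling, and $d(p,\mathcal M_{k-1})>0$. Since $\mathrm{KL}(p\|f)\ge\int(\sqrt f-\sqrt p)^2\ge H_1^2(f)$, we get $D_r>0$ for $1\le r<k$. These numbers are finite, so $0<\kappa^\star<\infty$.

For all $\theta$, we have $|\nabla_\theta\ln f_\theta(u)|\le C(1+|u|^2)$. This gives (c) and (d) of Theorem 5 with a constant $\rho$. Dominated convergence gives the expansion in (b), and Lemma 14(i) shows that $\mathcal I$ is nonsingular. For part (a), it remains to prove consistency. If $\kappa=0$, this is Theorem 3. So let $\kappa>0$, and use the notation of Section A.4.

*Each component peaks at no more than $n$ data points.* With probability tending to one, all data points lie in the ball $|u|\le\ln T$, and every $n+1$ of them span a simplex of volume at least $T^{-n(n+2)}/n!$.

To see the second claim, write $n!$ times the volume as the product of the distances from each vertex to the affine hull of the preceding ones. The one-dimensional marginals of $p$ are uniformly bounded, so each distance is below $T^{-n-2}$ with probability $O(T^{-n-2})$. A union bound over at most $T^{n+1}$ simplices proves the claim.

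On this ball, for large $T$, we have $p\ge ke^{-\tau/2}$ and $\nu q\ge e^{\tau/2}$. If $a_f(x_i)>\tau$, then $f(x_i)>e^\tau p(x_i)$ by Lemma 9. Some component of $f$ therefore exceeds $e^{\tau/2}$ at $x_i$.

If one component did so at $n+1$ data points, then by log-concavity it would do so on their simplex. This would give

$$\int\nu qh_f\ge\frac12\int\min(f,\nu q)\ge\frac{e^{\tau/2}T^{-n(n+2)}}{2\,n!}>B.$$

For $f\in\mathcal F_T$, the count $s(f)$ is thus at most $n$ times the number of components whose maximum exceeds $e^{\tau/2}$.

*Limit points.* Pass to subsequences as in Section A.4.2, so that the event just described also holds eventually. By Lemmas 12(iii) and 14(ii), we may assume that $\hat f\to f$, that $j$ components tend to zero, and that the others converge to Gaussian functions. The latter are uniformly bounded, so eventually $s(\hat f)\le nj$. Eq. (8) gives

$$0\le\limsup\frac{L(\hat f)-L(p)}T\le\kappa nj-\mathrm{KL}(p\|f).\tag{16}$$

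This excludes $j=k$, for which $f=0$. So $f\in\mathcal M_{k-j}$. If $\kappa<\kappa^\star$, Eq. (16) also excludes $1\le j<k$. Then $j=0$ and $f=p$, which proves part (a).

*Collapse.* Let $\kappa>\kappa^\star$. Choose $1\le j_0<k$ and $f_0\in\mathcal M_{k-j_0}$ with $\mathrm{KL}(p\|f_0)<\kappa nj_0$. Split the first $nj_0$ data points into groups of $n$. Each group lies on a hyperplane $v^\top u=v_0$, which almost surely contains no noise point. For each group, add to $f_0$ the Gaussian function

$$\exp\big(t-t^2(v^\top u-v_0)^2-|u|^2\big).$$

As $t\to\infty$, it tends to infinity on the hyperplane and to zero elsewhere. Using Lemma 9 and Chebyshev's inequality for $L(f_0)$, we obtain

$$\sup_{\mathcal M_k}L-L(p)\ge L(f_0)-L(p)+\sum_{i\le nj_0}\ln\frac{\nu q(x_i)}{f_0(x_i)}\ge T\big[\kappa nj_0-\mathrm{KL}(p\|f_0)-o_P(1)\big].$$

We can therefore choose the subsequences so that the upper limit in Eq. (16) is strictly positive. This excludes $j=0$. Every limit point then lies in $\mathcal M_{k-1}$, which proves part (b). ■
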